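# When Does a Diffusion Model Draw an Exact Cartoon? A Wiener Test for High-Density Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the high-density sampler for diffusion models can return exactly flat image regions when the data contain them with probability zero. It can, even with a perfect score. For every data distribution, we prove that the sampler converges almost surely and at most doubles local codimension, and that the factor two is optimal. Square-integrable data densities never produce exact cartoons. Beyond that class, collapse onto a set of codimension $k$ is governed by the convergence of $\int_0 s^{-2}p_s(y)^{-4/k}\,ds$, where $p_s$ is the likelihood at noise variance $s$. This test is necessary for arbitrary data and sufficient for symmetric density peaks. For independent Bessel K filter responses, a classical model of natural images, exact cartoons appear if and only if some response has kurtosis greater than 15.

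## 1 Introduction

Karczewski et al. (2025a) found that deleting the noise from the reverse SDE of a diffusion model yields cartoon-like images, although the training sets consist of photographs. They derived this *high-density ODE* (HD-ODE) as an approximation to the denoising mode that is exact for Gaussian data. For Gaussian data, however, it only attenuates detail: the output is a narrower Gaussian. This raises a question: *can the sampler remove detail altogether, and what must the data look like for it to do so?*

Images with a constant patch of $k+1$ pixels, or with $k$ prescribed wavelet coefficients equal to zero, form a subspace of codimension $k$. If the data have a density, the exact reverse SDE and the probability flow ODE (PF-ODE) give this subspace probability zero. We say that a sampler draws *exact cartoons* if it gives positive probability to such a set.

We begin with arbitrary data and describe the output law of the HD-ODE. Its absolutely continuous part has the same null sets as that of the data. A singular part can appear, but only where the data are not locally square-integrable.

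We then locate the singular part with an integral test on the likelihood, and apply the test to a standard sparse image prior. Our results are summarized below.

| **Summary of contributions** | |
|---|---|
| **The output law, for arbitrary data (Section 2)** | |
| Almost sure convergence; codimension at most doubles | Theorem 1 |
| Lebesgue decomposition; no exact cartoons from $L^2$ data | Theorem 2 |
| **A Wiener test (Section 3)** | |
| Necessary for arbitrary data | Theorem 3 |
| Necessary and sufficient for symmetric peaks | Theorem 4 |
| Extension to other score scales | Theorem 5 |
| **Sparse image priors (Section 4)** | |
| Phase transition at kurtosis 15 | Corollary 1 |

## 2 The output law of high-density sampling

### 2.1 High-density ODE

Let $\mu$ be any probability measure on $\mathbb R^D$, and let $p_s$ be the density of $\mu*\mathcal N(0,sI_D)$. Given a threshold $t>0$, the high-density sampler draws $x\sim p_t$ and solves

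$$\dot y_s=-\nabla\log p_s(y_s),\qquad y_t=x, \tag{1}$$

from $s=t$ towards $s=0$. Every linear-drift schedule $(\alpha,\sigma)$ takes this form after dividing the state by $\alpha$ and using $s=\sigma^2/\alpha^2$ as time. The PF-ODE has half this velocity.

For $s>0$ the map $x\mapsto y_s$ is a diffeomorphism (Appendix A). Any loss of dimension therefore occurs in the limit $s\to0$.

### 2.2 Transport of the squared density

The PF-ODE transports $p_s$. The HD-ODE transports $p_s^2$, up to the action $A_s=\int_s^t|\dot y_u|^2du$ of the path.

**Lemma 1 (Transport identity).** *For $0<s\le t$,*

$$p_s(y_s)^2\,\det\frac{\partial y_s}{\partial x}=p_t(x)^2\,e^{A_s}. \tag{2}$$

This identity is a noise-free case of the annealing rules of Skreta et al. (2025), and Appendix B recalls the short proof. Our contribution concerns its limit as $s\to0$, where the density, the determinant and the action may all degenerate.

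### 2.3 The zero-noise limit

Define the local codimension of a measure by

$$c_\mu(y)=D-\liminf_{r\to0}\frac{\log\mu(B(y,r))}{\log r}.$$

It equals $k$ for a smooth positive density on a submanifold of codimension $k$.

**Theorem 1 (Codimension at most doubles).** *For every $\mu$, the limit $y_0=\lim_{s\to0}y_s$ exists almost surely. For all $a\in\mathbb R^D$ and $0<r\le\sqrt t$,*

$$\mathbb E\big[p_t(x)\,\mathbf 1\{|y_0-a|\le r\}\big]\le C_D\,r^D\,p_{2r^2}(a)^2, \tag{3}$$

*where $C_D$ depends only on $D$. The law $\nu$ of $y_0$ satisfies*

$$c_\nu(y)\le 2\,c_\mu(y)\qquad\text{for $\nu$-almost every }y.$$

The proof is in Appendix C. Equation (2) controls where trajectories are at noise level $r^2$, but they could still travel into a small ball afterwards. We show that such late travel accumulates action, which (2) penalizes at smaller noise levels. Section 3.2 shows that the factor two is optimal.

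### 2.4 Lebesgue decomposition

The subscripts "ac" and "sing" denote absolutely continuous and singular parts with respect to volume.

**Theorem 2 (Structure of the output law).** *For every $\mu$:*

1. *$\nu_{\rm ac}$ and $\mu_{\rm ac}$ have the same null sets.*
2. *$\nu_{\rm sing}$ is carried by $\{y: p_s(y)\to\infty\text{ as }s\to0\}$.*
3. *If $\mu$ has a density in $L^2_{\rm loc}(U)$ on an open set $U$, then $\nu_{\rm sing}(U)=0$.*

See Appendix D for the proof. When the data have a density, part 1 says that every event with positive probability under the data keeps positive probability under the sampler.

> For locally square-integrable data, high-density sampling only reweights the data distribution. It cannot draw exact cartoons.

## 3 A Wiener test for cartoons

Failure of square-integrability does not by itself cause collapse. The finer quantity that matters is

$$\mathcal W_k(y)=\int_0^1\frac{ds}{s^2\,p_s(y)^{4/k}}. \tag{4}$$

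We call its convergence a Wiener test, by analogy with the criterion for boundary regularity in potential theory (Wiener, 1924).

### 3.1 Necessity for arbitrary data

Let $0<k\le D$ be real. A closed set $S$ is *regular of codimension $k$* if it carries a measure $\sigma$ with $\sigma(B(y,r))\asymp r^{D-k}$, uniformly for $y\in S$ and $0<r\le1$. Examples include points, affine subspaces, compact smooth submanifolds and the middle-thirds Cantor set.

**Theorem 3 (Necessity).** *For every $\mu$ and every regular set $S$ of codimension $k$,*

$$\mathcal W_k(y)<\infty\qquad\text{for $\nu$-almost every }y\in S.$$

The proof (Appendix E) rests on a feedback effect. A thin tube around $S$ has little volume, so (2) forces most trajectories that end in $S$ to stay at some distance from their endpoints. Covering that distance costs action, and a larger action forces a larger distance. The feedback is compatible with convergence only if (4) is finite.

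### 3.2 Sufficiency for symmetric peaks

**Theorem 4 (Exact criterion).** *Let $S$ be an affine subspace of codimension $k\ge1$, and let $U$ be an open set meeting $S$. Suppose that on $U$ the data have density*

$$h(y)\,\phi(\operatorname{dist}(y,S)),$$

*where $h$ is positive and locally Lipschitz, and $\phi:(0,\infty)\to[0,\infty)$ is nonincreasing and not identically zero. Put $m(r)=\int_{u\in\mathbb R^k,\,|u|\le r}\phi(|u|)\,du$. For every threshold $t>0$, the following are equivalent:*

1. *$\nu(S\cap U)>0$.*
2. *$\mathcal W_k(y)<\infty$ for one, equivalently every, $y\in S\cap U$.*
3. *$\displaystyle\int_0^1\frac{r\,dr}{m(r)^{4/k}}<\infty$.*

*When they hold, a nonempty open set of starting points ends in $S\cap U$, with $\operatorname{dist}(y_s,S)=o(\sqrt s)$ uniformly on that set.*

The proof is in Appendix F. Nothing is assumed outside $U$, and $h$ need not be symmetric or factorize. Two examples show how the test behaves.

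**Power laws.** Let $\phi(r)=r^{-\alpha}$ with $0\le\alpha<k$. Collapse occurs exactly when $\alpha>k/2$. In that case $c_\mu=\alpha$ on $S\cap U$, while $c_\nu\ge k$ at $\nu$-almost every point of $S$ by fact (F1) of Appendix A. Letting $\alpha\downarrow k/2$ shows that the factor two in Theorem 1 cannot be lowered.

**The critical power.** Let $\phi(r)=r^{-k/2}\log^\beta(1/r)$ near zero. Square-integrability fails for all $\beta\ge-1/2$, but collapse occurs exactly when $\beta>k/4$.

> At a symmetric power-law peak, the HD-ODE erases $k$ degrees of freedom exactly when the data mass within distance $r$ of the flat images decays more slowly than $r^{k/2}$.

### 3.3 Other score scales

The HD-ODE is the case $\gamma=2$ of the PF-ODE with its score multiplied by $\gamma$:

$$\dot y_s=-\tfrac\gamma2\nabla\log p_s(y_s). \tag{5}$$

**Theorem 5 (Rescaled scores).** *For every $\gamma>1$, Theorems 1–3 hold for (5) with the following changes:*

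- *In (3), $p_t$ becomes $p_t^{\gamma-1}$, $p_{2r^2}^2$ becomes $p_{2r^2}^\gamma$, and the constant also depends on $\gamma$.*
- *$2c_\mu$ becomes $\gamma c_\mu$, and $L^2$ becomes $L^\gamma$.*
- *The exponent $4/k$ in (4) becomes $2\gamma/k$.*

*For $1<\gamma\le2$, Theorem 4 also holds, with third condition $\int_0^1r^{2\gamma-3}m(r)^{-2\gamma/k}dr<\infty$.*

Appendices B–F are written for general $\gamma$. In particular, a power law collapses when $\alpha>k/\gamma$, for $1<\gamma\le2$. An arbitrarily small overscaling of the score therefore creates exact cartoons for some data density.

## 4 Cartoons from sparse image priors

Filter responses of photographs have sharp peaks at zero and high kurtosis (Huang & Mumford, 1999). A standard model for them is the Bessel K family (Grenander & Srivastava, 2001). This is the law of $a\sqrt V Z$, where $Z$ is standard normal and $V$ is an independent Gamma variable with mean one and shape $\beta$. Its variance is $a^2$ and its kurtosis is $3+3/\beta$.

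**Corollary 1 (Phase transition at kurtosis 15).** *Let $M$ be an invertible matrix. Suppose that for $X\sim\mu$ the responses $(MX)_i$ are independent Bessel K variables, with variances $a_i^2$ and kurtoses $K_i$. For the HD-ODE:*

1. *If all $K_i\le15$, then $\nu$ and $\mu$ have the same null sets.*
2. *If $K_i>15$, then $(My_0)_i=0$ with positive probability.*
3. *If $M$ is orthogonal, the events $\{(My_0)_i=0\}$ are independent, with probabilities $\pi_{K_i}(t/a_i^2)$. For $K\le15$ the function $\pi_K$ vanishes. For $K>15$ it increases continuously and strictly from $0$ to $1$ on $(0,\infty)$.*

See Appendix G for the proof. As an illustration, let $M$ be the Haar wavelet transform, and let all detail coefficients have kurtosis above 15. Almost surely, no two pixels of a data image are equal. Yet every zero pattern of the detail coefficients has positive probability under the sampler. So for every quadtree partition, the output is constant on its cells with positive probability.

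If the detail coefficients share one kurtosis and their variances decrease towards fine scales, then fine scales are the most likely to be erased. As $t$ grows, coarser scales follow, and the probability of a constant image tends to one. This is consistent with the progression from blurry to cartoon-like to blank images reported by Karczewski et al. (2025a).

## 5 Discussion

**The HD-ODE, the mode and the mean.** These three denoisers agree for Gaussian data, but they differ on exact cartoons. If $\mu$ has a density, the Jacobian of the posterior mean is the positive definite matrix $\operatorname{Cov}(X\mid x)/t$, so the mean draws no exact cartoons. For one-dimensional Laplace data, the mode is soft thresholding and has an atom at zero, whereas Theorem 2 shows that the HD-ODE has none. For one-dimensional Bessel K data with $K>15$, the posterior density is infinite at zero for every input. The mode is then always zero, whereas the HD-ODE gives a nonzero output with positive probability.

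**Likelihood and compressibility.** The function $s\mapsto s^{D/2}p_s(y)$ is nondecreasing, so the part of (4) over $[s/2,s]$ is at least $c/(s\,p_s(y)^{4/k})$. By Theorem 3, almost every output in a fixed subspace of codimension $k$ therefore satisfies

$$\log p_s(y_0)-\frac k4\log\frac1s\longrightarrow+\infty .$$

Thus outputs with more erased degrees of freedom must have faster-diverging likelihoods. This gives a rigorous counterpart to the correlation between likelihood and file size found by Karczewski et al. (2025a).

**The role of symmetry.** The test is not sufficient for every distribution. Appendix H gives a one-sided peak that passes it and does not collapse.

## 6 Related work

**High-density and low-temperature sampling.** Karczewski et al. (2025a) solve the HD-ODE for Gaussian data and study other data empirically. They relate the high likelihood of cartoons to local intrinsic dimension, following Tempczyk et al. (2022) and Kamkari et al. (2024). Karczewski et al. (2025b) steer the likelihood along a trajectory. Park et al. (2024) and Karras et al. (2024) observe simplified images under low temperature and score scaling, respectively. Goyal & Yadav (2026) quantify the difference between score scaling and tempering. The closest technical antecedent is Skreta et al. (2025), who use the weight in Lemma 1 to correct the sampler. We study the uncorrected sampler at zero noise, and know of no earlier criterion for it to create a singular component.

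**Terminal behavior of diffusion samplers.** Pidstrigach (2022) shows that SDE drift errors satisfying a Girsanov condition preserve the null sets of the output law. Liao (2026) treats more singular errors for empirical data. Wan et al. (2024) prove terminal convergence of the unmodified ODE under regularity assumptions that allow manifold data. Cont (2026) shows how lower-dimensional targets force the PF-ODE to collapse normal directions. In these works the lower-dimensional set already carries the data. In Theorem 4 it has data probability zero.

**Tools from analysis.** Our proof of Theorem 2 borrows the sawtooth regions of Calderón and Stein (Stein, 1970, Chapter VII). Inequality (6) is the Euclidean parabolic Harnack inequality (see Li & Yau, 1986).

## 7 Conclusion

High-density sampling can create exact flatness that is absent from the data, without any help from network error. It can at most double local codimension, and every collapse onto a regular set must pass an explicit likelihood test. For symmetric peaks the test is exact. Appendix I lists the limitations.

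## A Notation and standard facts

Balls are closed, $|E|$ denotes volume, and $f$ is the density of $\mu_{\rm ac}$. Constants $c,C>0$ may change from line to line. In Appendices A–F, $y_s$ solves (5) for a fixed $\gamma>1$, and

$$\kappa=\frac{2(\gamma-1)}{\gamma},\qquad A_s=\kappa\int_s^t|\dot y_u|^2du,\qquad Q(dx)=p_t(x)^\gamma dx .$$

For the HD-ODE, $\kappa=1$. The measure $Q$ is finite and has the same null sets as volume. We also use logarithmic time $\tau=\log(t/s)$, write $A(\tau)$ for $A_s$, and denote $\tau$-derivatives by primes in these appendices.

**The flow.** Choose $R$ with $\mu(B(0,R))\ge1/2$. Tweedie's formula gives $s\nabla\log p_s(y)=\mathbb E[X-y\mid y]$. By Jensen's inequality,

$$\frac s2|\nabla\log p_s(y)|^2\le\log\mathbb E\big[e^{|X-y|^2/2s}\mid y\big]=-\log\big((2\pi s)^{D/2}p_s(y)\big)\le\log2+\frac{(|y|+R)^2}{2s}.$$

The score is thus smooth with at most linear growth, locally uniformly in $s>0$. Hence the flow between any two positive times is a diffeomorphism of $\mathbb R^D$. Since $p_t>0$, *the null sets of the output law do not depend on $t$*.

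**Harnack inequality.** For $0<s<u$,

$$p_s(y)\le(u/s)^{D/2}\exp\Big(\frac{|y-a|^2}{2(u-s)}\Big)\,p_u(a). \tag{6}$$

To see this, insert $|a-\xi|^2/u\le|y-\xi|^2/s+|y-a|^2/(u-s)$ into the Gaussian kernels and integrate against $\mu(d\xi)$.

**Differentiation of measures.** We use two standard facts (Mattila, 1995, Chapter 2).

**(F1)** For Radon measures $\sigma$ and $\omega$, the ratio $\sigma(B(y,r))/\omega(B(y,r))$ has a finite limit as $r\to0$ for $\omega$-almost every $y$. The limit is the density of the part of $\sigma$ that is absolutely continuous with respect to $\omega$. In particular, $\omega(B(y,r))/r^D\to\infty$ for $\omega_{\rm sing}$-almost every $y$.

**(F2)** For Lebesgue-almost every $a$, the total variation of $\mu-f(a)\,dy$ on $B(a,r)$ is $o(r^D)$. Integrating the Gaussian kernel and its gradient against this signed measure gives, uniformly for $|\zeta|\le2$,

$$p_s(a+\sqrt s\zeta)\to f(a),\qquad\sqrt s\,\nabla p_s(a+\sqrt s\zeta)\to0 .$$

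## B Proof of Lemma 1

The heat equation gives $\partial_s\log p_s=\frac12\Delta\log p_s+\frac12|\nabla\log p_s|^2$. Along (5), the chain rule and Liouville's formula yield

$$\frac{d}{ds}\,\gamma\log p_s(y_s)=\frac\gamma2\Delta\log p_s-\frac{\gamma(\gamma-1)}2|\nabla\log p_s|^2,\qquad\frac d{ds}\log\det\frac{\partial y_s}{\partial x}=-\frac\gamma2\Delta\log p_s .$$

The sum is $-\kappa|\dot y_s|^2=dA_s/ds$. Integration proves (2), with both squares replaced by $\gamma$-th powers. Equivalently, for every measurable $\psi\ge0$,

$$\int\psi(y_s)\,e^{A_s}\,dQ=\int\psi(y)\,p_s(y)^\gamma\,dy. \tag{7}$$

∎

## C Proof of Theorem 1

**Lemma 2 (Convergence and action).** *For almost every $x$, the limit $y_0$ exists. Define*

$$z(\tau)=\frac{y_s-y_0}{\sqrt s},\qquad I(\tau)=\frac\kappa4\int_0^\tau|z(u)|^2du .$$

*Then, with an implied constant depending on $x$,*

$$I(\tau)\le A(\tau)+\tfrac\kappa2|z(\tau)|^2=O(1+\tau). \tag{8}$$

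*Proof.* Taking $\psi=1$ in (7) gives $\int e^{A_s}dQ\le(2\pi s)^{-D(\gamma-1)/2}$. Markov's inequality then gives $Q\{A(n)>\gamma Dn\}\le Ce^{-\gamma Dn/2}$. By the Borel–Cantelli lemma and monotonicity, $A(\tau)=O(1+\tau)$ almost everywhere.

By Cauchy–Schwarz, the length of the path over $n\le\tau\le n+1$ is at most $(te^{-n}A(n+1)/\kappa)^{1/2}$. Summing these bounds shows that $y_0$ exists and that $|z|^2=O(1+\tau)$.

Finally, $dy/d\tau=\sqrt s\,(z'-z/2)$, so

$$\frac{A(\tau)}\kappa=\int_0^\tau\Big|z'-\frac z2\Big|^2=\int_0^\tau\Big(|z'|^2+\frac{|z|^2}4\Big)-\frac{|z(\tau)|^2}2+\frac{|z(0)|^2}2 .$$

This implies (8). ∎

Let $\omega$ be the image of $Q$ under $x\mapsto y_0$. It has the same null sets as $\nu$.

**Lemma 3 (Ball estimate).** *Let $0<r\le\sqrt t$ and $\tau_0=\log(t/r^2)$. For every $a$,*

$$\int_{\{|y_0-a|\le r\}}e^{I(\tau_0)}\,dQ\le C\,r^Dp_{2r^2}(a)^\gamma, \tag{9}$$

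*where $C$ depends only on $D$ and $\gamma$.*

*Proof.* Let $u\ge0$ and $s=r^2e^{-u}$. By (6),

$$p_s(y)^\gamma\le(2e^u)^{\gamma D/2}\,e^{\gamma|y-a|^2/2r^2}\,p_{2r^2}(a)^\gamma .$$

Applying (7) with $\psi(y)=e^{-\gamma|y-a|^2/r^2}$ gives

$$\int\exp\Big(A_s-\frac{\gamma|y_s-a|^2}{r^2}\Big)dQ\le Ce^{\gamma Du/2}\,r^Dp_{2r^2}(a)^\gamma .$$

On $G=\{|y_0-a|\le r\}$ we have $|y_s-a|^2\le2r^2(1+|z|^2)$. By (8), the exponent on the left is therefore at least

$$I-(\kappa/2+2\gamma)|z|^2-2\gamma=I-\lambda I'-2\gamma,\qquad\lambda=2+8\gamma/\kappa .$$

Hence, for every $u\ge0$,

$$\int_G\exp\Big((I-\lambda I')(\tau_0+u)-\frac{\gamma Du}2\Big)dQ\le Cr^Dp_{2r^2}(a)^\gamma. \tag{10}$$

Since $I$ grows at most linearly, integration by parts gives

$$\int_0^\infty(I-\lambda I')(\tau_0+u)\,\lambda^{-1}e^{-u/\lambda}du=I(\tau_0).$$

Average (10) against the probability density $\lambda^{-1}e^{-u/\lambda}$, and apply Jensen's inequality in $u$ for each $x$. The left side is then at least $e^{-\gamma D\lambda/2}\int_Ge^{I(\tau_0)}dQ$, which proves (9). ∎

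*Proof of Theorem 1.* Convergence is part of Lemma 2. Since $I\ge0$, Lemma 3 gives

$$\omega(B(a,r))\le Cr^Dp_{2r^2}(a)^\gamma, \tag{11}$$

which is (3).

Fix $y$, and take $d=0$ or $0<d<D-c_\mu(y)$. Then $\mu(B(y,r))\le Cr^d$ for all $r>0$, and so

$$p_s(y)=(2\pi s)^{-D/2}\int_0^\infty\mu(B(y,\sqrt su))\,ue^{-u^2/2}du\le Cs^{(d-D)/2}.$$

By (11), $c_\omega(y)\le\gamma(D-d)$. Optimizing over $d$ gives $c_\omega(y)\le\gamma c_\mu(y)$. By (F1), $\nu(B(y,r))/\omega(B(y,r))$ has a finite limit $\nu$-almost everywhere. At such points $c_\nu\le c_\omega$. ∎

## D Proof of Theorem 2

**Part 2.** By (F1), $\omega(B(y,r))/r^D\to\infty$ for $\omega_{\rm sing}$-almost every $y$. By (11), $p_s(y)\to\infty$ at these points.

**Part 3.** Let $E\subset U$ be compact, with $r$-neighborhood $E^r$. Fubini's theorem and (11) give

$$|B(0,r)|\,\omega(E)\le\int_{E^r}\omega(B(a,r))\,da\le Cr^D\int_{E^r}p_{2r^2}^\gamma .$$

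Since $p_s\to f$ in $L^\gamma_{\rm loc}(U)$, letting $r\to0$ gives $\omega(E)\le C\int_Ef^\gamma$. So $\omega$ is absolutely continuous on $U$.

**Part 1.** By (11), (F1) and (F2), the density of $\omega_{\rm ac}$ is at most $Cf^\gamma$. Thus $\nu_{\rm ac}\ll\mu_{\rm ac}$.

For the converse, we show that $\nu(E)>0$ for every Borel set $E\subset\{f>0\}$ of positive volume. This suffices, because we may first remove from $E$ a set of volume zero that carries $\nu_{\rm sing}$.

By (F2) and Egorov's theorem, we may shrink $E$ to a compact set of positive volume and decrease $t$ so that the following holds. With $d(y)=\operatorname{dist}(y,E)$ and some $L<\infty$,

$$L^{-1}\le p_s(y)\le L,\qquad\frac\gamma2|\nabla\log p_s(y)|\le\frac1{2\sqrt s}\qquad\text{whenever }s\le t,\ d(y)\le2\sqrt s. \tag{12}$$

*Nested sets of trajectories.* Let $F_s=\{x:d(y_s)\le\sqrt s\}$. The speed bound in (12) is the growth rate of $\sqrt s$. Hence $d(y_s)\le\sqrt s$ implies $d(y_u)\le\sqrt u$ for all $u\in[s,t]$.

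The sets $F_s$ therefore decrease to a set $F$ as $s\downarrow0$, and $y_0\in E$ for almost every $x\in F$. It remains to prove $Q(F)>0$. By (7) and (12),

$$\int_{F_s}e^{A_s}dQ=\int_{\{d\le\sqrt s\}}p_s^\gamma\ge L^{-\gamma}|E|. \tag{13}$$

*A dominating function.* Because the sets are nested,

$$\mathbf 1_{F_s}e^{A_s}\le H:=1+\kappa\int_0^t\mathbf 1_{F_u}e^{A_u}|\dot y_u|^2du .$$

By (7) and (12) again,

$$\int H\,dQ\le Q(\mathbb R^D)+C\int_0^t\!\!\int\chi\,|\nabla p_s|^2\,dy\,ds,\qquad\chi=\min\{1,(2-d/\sqrt s)_+\}.$$

The heat equation gives $|\nabla p|^2=\operatorname{div}(p\nabla p)-\partial_s(p^2)$. Integrating by parts,

$$\int_\varepsilon^t\!\!\int\chi|\nabla p|^2\le\int\chi(\varepsilon,\cdot)\,p_\varepsilon^2+\int_\varepsilon^t\!\!\int\big(p|\nabla p||\nabla\chi|+p^2|\partial_s\chi|\big).$$

All spatial integrals are over the bounded set $\{d\le2\sqrt t\}$, so the first term is bounded by (12). The last integrand is at most $C/s$, and it vanishes almost everywhere outside $\{d(y)^2/4\le s\le d(y)^2\}$. For each $y$, its time integral is thus at most $C\log4$. Hence $H$ is $Q$-integrable.

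If $Q(F)=0$, dominated convergence sends the left side of (13) to zero, a contradiction. ∎

## E Proof of Theorem 3

We may assume $t\le1/9$. Constants may depend on $D$, $\gamma$ and $S$. In Steps 1–3 we fix $\tau$, put $r=\sqrt s$, and evaluate $z$ and $I$ at $\tau$.

**Step 1: few trajectories are very close to their endpoints.** For $a\in\mathbb R^D$, let $G=\{x:y_0\in S\cap B(a,r)\}$. We claim that for every $\rho>0$,

$$\int_{G\cap\{|z|\le\rho\}}e^I\,dQ\le N\rho^k,\qquad N=Cr^Dp_{2r^2}(a)^\gamma. \tag{14}$$

For $\rho\ge1$ this follows from Lemma 3.

Let $\rho<1$. On the domain of integration, (8) gives $e^I\le Ce^{A_s}$, and $y_s$ lies in the $\rho r$-neighborhood of $S\cap B(a,r)$. By regularity, a maximal $\rho r$-separated subset of $S\cap B(a,r)$ has at most $C\rho^{k-D}$ points. The neighborhood thus has volume at most $C\rho^kr^D$. On it, $p_s\le Cp_{2r^2}(a)$ by (6). Now (7) gives (14).

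**Step 2: a lower bound in each ball.** Suppose $g=Q(G)>0$, and let

$$G_0=\Big\{x\in G:|z|^k\le\frac{g}{10N}\,e^{I/2}\Big\}.$$

Split $G_0$ according to $n\le I<n+1$, and apply (14) to each piece:

$$Q(G_0)\le\sum_{n\ge0}e^{-n}\,\frac g{10}\,e^{(n+1)/2}<\frac g2 .$$

On $G\setminus G_0$ we have $|z|^2e^{-I/k}>(g/10N)^{2/k}$. Therefore

$$\int_G|z|^2e^{-I/k}\,dQ\ge c\,g\,(g/N)^{2/k}. \tag{15}$$

This is trivially true when $g=0$.

**Step 3: summation over balls.** Let $\{a_j\}$ be a maximal $r/2$-separated subset of $\mathbb R^D$, with corresponding quantities $g_j$ and $N_j$. The balls $B(a_j,r/2)$ cover $\mathbb R^D$, and the balls $B(a_j,r)$ have bounded overlap.

For $y\in B(a_j,r/2)$ we have $\omega(S\cap B(y,r/2))\le g_j$. We also have $N_j\le Cr^Dp_{3r^2}(y)^\gamma$ by (6). Hence (15) yields

$$\int_S\Big(\frac{\omega(S\cap B(y,r/2))}{r^Dp_{3r^2}(y)^\gamma}\Big)^{2/k}\omega(dy)\le C\sum_jg_j\Big(\frac{g_j}{N_j}\Big)^{2/k}\le C\int|z|^2e^{-I/k}\,dQ. \tag{16}$$

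**Step 4: integration over scales.** For almost every $x$,

$$\int_0^\infty|z|^2e^{-I/k}d\tau=\frac4\kappa\int_0^\infty I'e^{-I/k}d\tau\le\frac{4k}\kappa .$$

Integrate (16) in $\tau$, using $|d\tau|=2\,dr/r$. Since $Q$ is finite, we obtain for $\omega$-almost every $y\in S$

$$\int_0^{\sqrt t}\Big(\frac{\omega(S\cap B(y,r/2))}{r^Dp_{3r^2}(y)^\gamma}\Big)^{2/k}\frac{dr}r<\infty .$$

Apply (F1) to the measure $\sigma$ on $S$ and to $\omega|_S$. For $\omega$-almost every $y\in S$, it gives $c(y)>0$ with $\omega(S\cap B(y,r/2))\ge c(y)r^{D-k}$ for all small $r$. Thus

$$\int_0^{\sqrt t}r^{-3}\,p_{3r^2}(y)^{-2\gamma/k}\,dr<\infty .$$

The substitution $s=3r^2$ completes the proof. ∎

## F Proof of Theorem 4

Let $1<\gamma\le2$. Place the origin at any point of $S\cap U$. Use orthogonal coordinates $y=(u,v)\in\mathbb R^k\times\mathbb R^{D-k}$ with $S=\{u=0\}$.

**Step 1: localization.** Choose $\delta>0$ so that the cylinder $\{|u|,|v|\le2\delta\}$ lies in $U$. Set $\phi=0$ beyond $2\delta$. Extend $h$ from the cylinder by composing it with the nearest-point projection. Then $h$ is globally Lipschitz and lies between two positive constants.

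Let $\tilde p_s$ be the Gaussian smoothing of $h\phi$. The measures $\mu$ and $h\phi\,dy$ agree inside the cylinder and have uniformly bounded mass on unit balls. Hence

$$|p_s-\tilde p_s|+|\nabla p_s-\nabla\tilde p_s|=O(e^{-c/s})\qquad\text{for }|u|,|v|\le\delta. \tag{17}$$

**Step 2: the profile.** For a standard normal $Z\in\mathbb R^k$, define

$$b(s)=\mathbb E\,\phi(\sqrt s|Z|),\qquad P_s(d\xi)\propto\phi(\sqrt s|\xi|)\,e^{-|\xi|^2/2}d\xi,\qquad q(s)=\mathbb E_{P_s}|\xi|^2 .$$

Since $\phi$ is nonincreasing, $|\xi|$ under $P_s$ is stochastically smaller than $|Z|$. Thus $0\le q\le k$, each exponential moment of $|\xi|$ is bounded uniformly in $s$, and $P_s\{|\xi|\le1\}\ge c$. The last bound gives, for small $s$,

$$b(s)\asymp\mathbb E\big[\phi(\sqrt s|Z|);\,|Z|\le1\big]\asymp s^{-k/2}m(\sqrt s).$$

In particular $c\le b(s)\le Cs^{-k/2}$. Differentiating the Gaussian kernel in the definition of $b$ gives

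$$b'/b=(k-q)/2. \tag{18}$$

Put $\zeta=u/\sqrt s$. With $\xi\sim P_s$ and an independent standard normal $\eta\in\mathbb R^{D-k}$,

$$\tilde p_s(u,v)=b(s)\,e^{-|\zeta|^2/2}\,\mathbb E\big[e^{\zeta\cdot\xi}\,\hat h\big],\qquad\hat h=h(\sqrt s\xi,v+\sqrt s\eta).$$

So $\tilde p_s\asymp b(s)$ for $|\zeta|\le1$. By (17), $p_s(0)\asymp b(s)\asymp s^{-k/2}m(\sqrt s)$.

The origin was an arbitrary point of $S\cap U$, so conditions 2 and 3 are equivalent. Theorem 3 shows that condition 1 implies them. We now assume they hold.

**Step 3: expansion of the score.** Let $|\zeta|\le1$, and let $\mathbb E_\zeta$ denote expectation after tilting by $e^{\zeta\cdot\xi}$. Tweedie's formula reads

$$\sqrt s\,\nabla_u\log\tilde p_s=-\zeta+\mathbb E_\zeta\xi+\frac{\operatorname{Cov}_\zeta(\xi,\hat h)}{\mathbb E_\zeta\hat h},\qquad\sqrt s\,\nabla_v\log\tilde p_s=\frac{\mathbb E_\zeta[\eta\hat h]}{\mathbb E_\zeta\hat h}.$$

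Rotational symmetry of $P_s$ and the uniform moment bounds give

$$\mathbb E_\zeta\xi=\frac{\mathbb E[\xi\sinh(\zeta\cdot\xi)]}{\mathbb E\cosh(\zeta\cdot\xi)}=\frac qk\zeta+O(|\zeta|^3),\qquad\mathbb E_\zeta|\xi|^2=q+O(|\zeta|^2).$$

The function $\hat h$ is $C\sqrt s$-Lipschitz in the independent variables $\xi$ and $\eta$. Therefore

$$|\operatorname{Cov}_\zeta(\xi,\hat h)|\le C\sqrt s\,\mathbb E_\zeta|\xi|^2,\qquad|\mathbb E_\zeta[\eta\hat h]|\le C\sqrt s .$$

Combining these estimates with (17), for small $s$, $|\zeta|\le1$ and $|v|\le\delta$ the ODE takes the form

$$\zeta'=\Big[\frac12-\frac\gamma2\Big(1-\frac qk\Big)\Big]\zeta+O\big(|\zeta|^3+\sqrt s\,(q+|\zeta|^2)+e^{-c/s}\big),\qquad v'=O(s). \tag{19}$$

**Step 4: a trapping region.** Let $\ell=\sqrt s\,b^{\gamma/k}$. By (18), $-\ell'/\ell$ equals the bracket in (19). Condition 2 says that $\int^\infty\ell^{-2}d\tau<\infty$. As $\ell'/\ell$ is bounded, this forces $\ell\to\infty$. Also $\ell\le Cs^{-1/2}$.

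Set $w=\ell\zeta$. For large $\tau$, and as long as $|w|\le1$ and $|v|\le\delta$, equation (19) gives

$$|w'|\le C\big(\ell^{-2}+\sqrt s\,\ell q+\sqrt s\big). \tag{20}$$

The first and third terms are integrable in $\tau$. For the second, $\gamma\le2$ and $b\ge c$ give $\sqrt s\,\ell\le Csb^{2/k}$. By (18),

$$\big(sb^{2/k}\big)'=-\frac qk\,sb^{2/k}.$$

The second term is thus bounded by a constant times minus the derivative of a positive function, so it is integrable too.

Choose $\tau_1$ large enough that the right side of (20) has integral less than $1/2$ over $[\tau_1,\infty)$, and that the bound on $|v'|$ has integral less than $\delta/2$. A trajectory with $|w|<1/2$ and $|v|<\delta/2$ at time $\tau_1$ then never leaves $\{|w|\le1,|v|\le\delta\}$. Along it, $v$ converges and

$$|u_s|\le\sqrt s/\ell=o(\sqrt s).$$

Hence $y_0\in S\cap U$. These states form a nonempty open set at time $\tau_1$, and so does its preimage at the threshold $t$. Since $p_t>0$, condition 1 follows. ∎

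## G Proof of Corollary 1

Here $\gamma=2$. A Bessel K density is even and decreasing in $|u|$, and it is smooth and positive away from zero. Its smoothed value at zero is

$$b(s)=\mathbb E\big(2\pi(a^2V+s)\big)^{-1/2}.$$

The density of $V$ is comparable to $v^{\beta-1}$ near zero. So $b(s)\asymp s^{\beta-1/2}$ for $\beta<1/2$, and $b(s)=O(\log(1/s))$ otherwise. Note that $K>15$ is equivalent to $\beta<1/4$.

**Part 1.** Let $J(y)=\{i:(My)_i=0\}$. The density of $\mathcal N(0,sMM^\top)$ is at most a constant times that of $\mathcal N(0,\|M\|^2sI_D)$. So $p_s(y)$ is at most a constant times a product of smoothed one-dimensional densities.

The factors with $i\notin J(y)$ stay bounded, and the others are $O(s^{-1/4})$. Thus $p_s(y)=O(s^{-|J(y)|/4})$.

By Theorem 2, $\nu_{\rm sing}$ gives no mass to $\{J(y)=\emptyset\}$. For $J\ne\emptyset$, the set $\{J(y)=J\}$ lies in a subspace of codimension $|J|$, and $\mathcal W_{|J|}=\infty$ on it. It is $\nu$-null by Theorem 3. Hence $\nu_{\rm sing}=0$, and part 1 of Theorem 2 finishes the proof.

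**Part 2.** Apply Theorem 4 with $S=\{(My)_i=0\}$ and $U=\{(My)_j\ne0\text{ for all }j\ne i\}$. By Step 2 of Appendix F, $p_s(y)\asymp s^{\beta_i-1/2}$ on $S\cap U$. The test is $\int_0^1s^{-4\beta_i}ds<\infty$, which holds.

**Part 3.** In the coordinates $My$, both $p_t$ and the ODE factorize. This gives independence, and scaling gives the dependence on $t/a_i^2$. By part 1, only the case $D=1$, $K>15$ remains.

The flow is odd and increasing in $x$, and $\partial_yp_s(y)<0$ for $y>0$. So $y_0$ exists for every $x$ and is an odd nondecreasing function of $x$. Let

$$\theta(t)=\sup\{x\ge0:y_0=0\}.$$

Theorem 4 gives $\theta>0$, and Theorem 2 gives $\theta<\infty$. By the flow property, $\theta$ itself solves (1). Differentiating $\pi(t)=\int_{-\theta(t)}^{\theta(t)}p_t$ and using the heat equation,

$$\dot\pi=2p_t(\theta)\dot\theta+\partial_yp_t(\theta)=-\partial_yp_t(\theta)>0 .$$

If $\theta(0+)>0$, the interval $(0,\theta(0+))$ would be $\nu$-null, contrary to Theorem 2. So $\theta(0+)=0$. As $\mu$ has no atom, $\pi(0+)=0$.

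Finally, put $\zeta=\theta/\sqrt t$ and $\xi=X/\sqrt t$ with $X\sim\mu$. By Tweedie's formula and symmetry,

$$t\dot\zeta=\frac\zeta2-\frac{\mathbb E[\xi\sinh(\zeta\xi)e^{-\xi^2/2}]}{\mathbb E[\cosh(\zeta\xi)e^{-\xi^2/2}]}.$$

Fix $R>0$. For $\zeta\le R$, the fraction is at most

$$\zeta\,\frac{\mathbb E[\xi^2\cosh(R\xi)e^{-\xi^2/2}]}{\mathbb E\,e^{-\xi^2/2}} .$$

The coefficient of $\zeta$ tends to zero as $t\to\infty$, by bounded convergence. For large $t$ we thus have $t\dot\zeta\ge\zeta/4$ whenever $\zeta\le R$. Since $R$ is arbitrary, $\zeta\to\infty$, and $\pi(t)=\mathbb P(|X/\sqrt t+Z|\le\zeta)\to1$. ∎

## H A one-sided peak that does not collapse

Let $D=1$ and $\gamma=2$. Let $\mu$ have density proportional to $x^{-\alpha}e^{-x}$ on $(0,\infty)$, with $1/2<\alpha<1$. Then $p_s(0)\asymp s^{-\alpha/2}$, so $\mathcal W_1(0)<\infty$. We show that $\nu(\{0\})=0$ when $\alpha$ is close to $1/2$.

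Put $\zeta=(y_s-s)/\sqrt s$. The posterior density of $\xi=X/\sqrt s$ is proportional to $\xi^{-\alpha}e^{\zeta\xi-\xi^2/2}$ on $(0,\infty)$. Let $\Lambda(\zeta)>0$ be its mean. Tweedie's formula and an integration by parts give, respectively,

$$\frac{d\zeta}{d\tau}=\Lambda-\frac\zeta2,\qquad0<\operatorname{Var}\xi=\frac{d\Lambda}{d\zeta}=\zeta\Lambda+1-\alpha-\Lambda^2 .$$

The velocity $\Lambda-\zeta/2$ is positive for $\zeta\le0$. At a first zero $\zeta_*>0$, we would have $\zeta_*=2\Lambda(\zeta_*)$ and $d\Lambda/d\zeta\le1/2$. It would follow that

$$\Lambda(0)^2\le\Lambda(\zeta_*)^2\le\alpha-\tfrac12 .$$

This is impossible for $\alpha$ close to $1/2$, since $\Lambda(0)$ has a positive limit as $\alpha\downarrow1/2$.

Hence $\zeta\to\infty$ along every trajectory. If $y_0=0$, then $z=\zeta+\sqrt s\to\infty$, so $I(\tau)/\tau\to\infty$. By (8), this has probability zero. ∎

## I Limitations

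**Exact scores and vanishing noise.** Our results concern the exact score and the continuous-time ODE run to zero noise. A sampler stopped at $s>0$ has a smooth output law, and collapse then appears as residual detail of size $o(\sqrt s)$. We have not tested the criterion on trained networks.

**Scope of the converse.** Theorem 3 holds for all data, but we prove sufficiency only for flat sets with a radial peak profile, and for $\gamma\le2$. A complete criterion for asymmetric peaks remains open.

**Image models.** Corollary 1 assumes independent responses, which photographs satisfy only approximately. The number 15 is specific to the Bessel K family, in which the kurtosis determines the shape of the peak at zero.
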